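\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\one}{\mathbf{1}_N}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A short proof of the Riccati criterion for guaranteed-cost consensus of Lipschitz multi-agent networks with switching connected topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guaranteed-cost consensus criterion of Xi, Fan, Liu and Zheng is given a short proof, with the same gain and the same cost bound. The criterion concerns identical, globally Lipschitz agents on switching connected undirected graphs, and assumes that a Riccati equation has a positive definite solution. The proof uses no modal decomposition of the network: one differential inequality, integrated once, yields both consensus and the cost bound. It also shows that a Riccati inequality suffices, that convergence is exponential, and that no dwell time is needed. Furthermore, with the corresponding spectral bounds in the Riccati condition, the same lines cover switching among strongly connected balanced digraphs. Finally, an example shows that the agents need not follow the trajectory of an isolated agent started from their average initial state.
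\end{abstract}

\section{Introduction}\label{sec1}

A network of dynamic agents reaches consensus when local exchanges of information drive all states to a common trajectory. Formation flight and the synchronization of sensors are standard applications. Since both control effort and lasting disagreement are expensive, one also wants to bound a quadratic cost that measures the two. The guaranteed-cost consensus problem asks for a protocol that achieves consensus together with such a bound.

For high-order agents with a Lipschitz nonlinearity and switching connected undirected topologies, Xi \emph{et al}.\ \cite[Theorem~2]{xi} obtained the gain and the bound from one Riccati equation of the size of a single agent. Their proof writes the network in an eigenbasis of the current Laplacian matrix, so the coordinates change at each switch. The nonlinearity does not decouple in these coordinates, and it is estimated by passing to pairwise differences and back. Convergence and cost are then treated in turn. The same technique is used for adaptive protocols in \cite{xi2}. For linear agents on a fixed graph, related Riccati conditions were given by Jiao \emph{et al}.\ \cite{jiao}.

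When no cost is present, it is well known that one can work directly with the deviations from the average state. Olfati-Saber and Murray \cite{osm} did so for integrators on switching balanced digraphs, and Lu and Chen \cite{lu} for coupled nonlinear systems; see also \cite{chen}. The argument closest to the present one is that of Li \emph{et al}.\ \cite{li}, who proved consensus of Lipschitz agents on a fixed digraph in this way. For their $H_\infty$ performance bound, however, they return to an eigenbasis and estimate mode by mode \cite[(22)--(24)]{li}. This leaves two questions: (i) Can the cost bound of \cite{xi} be obtained without modal coordinates? (ii) Must the Laplacian matrices be symmetric? The directed case is named as future work in \cite[Section~6]{xi}.

This paper proves the full criterion without modal coordinates, and shows that symmetry can be weakened to balance. The states are arranged as the columns of a matrix, on which the agent data act from the left and the graph acts from the right. Two scalar bounds on the graph then suffice. Its algebraic connectivity controls the decrease of the Lyapunov function, and the norm of its Laplacian matrix controls both terms of the cost. The tools are classical. The Lyapunov function and the cancellation of a term common to all agents come from \cite{lu,li}, and bounding a cost by the decrease of such a function goes back to \cite{chang,willems}. The contribution is the shorter proof assembled from them.

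The proof is simpler than the performance arguments of \cite{xi,xi2,li} in three respects. Firstly, no transformation matrix is constructed, so there are no subsystems to derive and nothing to check at switching times. Secondly, each cost term is bounded in one line, in the original coordinates. Thirdly, there is no separate stability proof, because consensus and the cost bound are the two terms of one estimate.

Section~\ref{sec2} states the problem. Section~\ref{sec3} discusses the consensus function and is not needed for the main proof. Section~\ref{sec4} proves the criterion and its extension to balanced digraphs. Two examples follow in Section~\ref{sec5} and conclusions in Section~\ref{sec6}. The three standard graph facts used are verified in Section~\ref{sec7}.

\emph{Notations}: $\one$ is the all-ones vector in $\mathbb{R}^N$, $I_d$ is the identity matrix of order $d$, and $\otimes$ is the Kronecker product. For real matrices or vectors of equal size, $\ip{Y}{Z}=\operatorname{trace}(Y^TZ)$ and $\|Z\|^2=\ip{Z}{Z}$. Inequalities between symmetric matrices refer to definiteness.

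\section{Problem description}\label{sec2}

The network consists of $N\ge2$ agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+f(x_i)+Bu_i\qquad(i=1,\dots,N),
\end{equation}
where $x_i\in\mathbb{R}^d$, $u_i\in\mathbb{R}^p$, and $\|f(y)-f(z)\|\le\gamma\|y-z\|$ for all $y,z\in\mathbb{R}^d$. The function $f$ may also depend continuously on $t$, with the same constant $\gamma$. Time arguments are usually omitted.

A measurable switching signal $\sigma(t)$ selects the topology from a finite or countable set of weighted graphs on the $N$ agents. This includes the signals with positive dwell time considered in \cite{xi}. Let $w_{ij}\ge0$ be the current weights, and let $L=L_{\sigma(t)}$ be the current Laplacian matrix, defined by $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. Except in Theorem~\ref{thm3} and Example~\ref{ex2}, \emph{every graph is undirected and connected, and all nonzero Laplacian eigenvalues lie in a fixed interval $[\lmin,\lmax]\subset(0,\infty)$}. In \cite{xi}, the endpoints are the extreme nonzero eigenvalues over the switching set.

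The protocol and the cost are
\begin{equation}\label{protocol}
u_i=K\sum_{j=1}^Nw_{ij}(x_j-x_i),
\end{equation}
\begin{equation}\label{cost}
J_C=\int_0^\infty(J_{Cu}+J_{Cx})\,dt,\quad
J_{Cu}=\sum_iu_i^TRu_i,\quad
J_{Cx}=\sum_{i,j}w_{ij}(x_j-x_i)^TQ(x_j-x_i),
\end{equation}
where $Q^T=Q>0$ and $R^T=R>0$ are given. With $X=[x_1,\dots,x_N]$ and $F(X)=[f(x_1),\dots,f(x_N)]$, the inputs are the columns of $-KXL^T$, and the closed loop is
\begin{equation}\label{loop}
\dot X=AX+F(X)-BKXL^T .
\end{equation}
The right side is measurable and locally bounded in $t$, and uniformly Lipschitz in $X$. Each initial state therefore gives a unique locally absolutely continuous solution on $[0,\infty)$. Relations involving derivatives are understood to hold for almost every $t$.

The average state and the deviations from it are denoted by
\[
\bar x=\frac1N\sum_ix_i,\qquad E=X-\bar x\one^T,\qquad \Delta=F(X)-f(\bar x)\one^T .
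\]
The definition of $\bar x$, the identity $L\one=0$ and the Lipschitz condition give, respectively,
\begin{equation}\label{basic}
E\one=0,\qquad XL^T=EL^T,\qquad \|\Delta\|\le\gamma\|E\| .
\end{equation}
The terminology below follows \cite{xi}.

\begin{df}
Network \eqref{loop} \emph{achieves guaranteed-cost consensus} if, for each initial state, there are a function $c(t)$ and a finite number $\beta$ such that $x_i(t)-c(t)\to0$ for all $i$ and $J_C\le\beta$. One calls $c$ a \emph{consensus function} and $\beta$ a \emph{guaranteed cost}.
\end{df}

\begin{df}
Network \eqref{agent} is \emph{guaranteed-cost consensualizable} by protocol \eqref{protocol} if some gain $K$ makes \eqref{loop} achieve guaranteed-cost consensus.
\end{df}

\section{Consensus functions}\label{sec3}

The following observation explains why deviations are measured from the average state.

\begin{thm}\label{thm1}
If $x_i-c\to0$ for all $i$, then $\bar x-c\to0$, so $\bar x$ is also a consensus function. For undirected topologies, every solution of \eqref{loop} satisfies
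\[
\dot{\bar x}=A\bar x+f(\bar x)+r,\qquad \|r\|\le\gamma\|E\|/\sqrt N .
\]
\end{thm}

\begin{proof}
The first claim follows by averaging over $i$. For the second, multiply \eqref{loop} on the right by $\one/N$ and use $L^T\one=0$. This gives $r=\Delta\one/N$, and \eqref{basic} gives the bound.
\end{proof}

\begin{rmk}
Theorem~1 of \cite{xi} asserts that the consensus function solves $\dot c=Ac+f(c)$ with $c(0)=\bar x(0)$. This is false in general: the term $r$ tends to zero, but its accumulated effect need not (Example~\ref{ex1}). The guaranteed-cost criterion is unaffected, since it only requires that some consensus function exist.
\end{rmk}

\section{Guaranteed-cost consensualization criteria}\label{sec4}

For any matrix $Z=[z_1,\dots,z_N]$, every topology satisfies
\begin{gather}
\sum_{i,j}w_{ij}\|z_j-z_i\|^2=2\ip{Z}{ZL^T},\label{g1}\\
\|ZL^T\|\le\lmax\|Z\|,\label{g2}\\
\ip{Z}{ZL^T}\ge\lmin\|Z\|^2\quad\text{if }Z\one=0.\label{g3}
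\end{gather}
These are the usual formula for the Laplacian quadratic form and two Rayleigh bounds, summed over the rows of $Z$ (see Section~\ref{sec7}). The case $\Xi=0$ of the next theorem contains \cite[Theorem~2]{xi}.

\begin{thm}\label{thm2}
Let the topologies be undirected and connected, with nonzero Laplacian eigenvalues in $[\lmin,\lmax]$. Suppose that $P^T=P>0$ satisfies
\[
\Xi=A^TP+PA+P\left(\lmax^2BRB^T-2\lmin BB^T+I_d\right)P+3\lmax Q+\gamma^2I_d\le0 .
\]
Then, for every measurable switching signal, network \eqref{agent} is guaranteed-cost consensualizable by protocol \eqref{protocol} with $K=B^TP$. Each $x_i-\bar x$ tends to zero exponentially, and a guaranteed cost is
\[
\beta=\frac1N\,x^T(0)\left(\left(NI_N-\one\one^T\right)\otimes P\right)x(0),\qquad x=[x_1^T,\dots,x_N^T]^T .
\]
\end{thm}

\begin{proof}
Let $V=\ip{E}{PE}=\sum_ix_i^TPx_i-N\bar x^TP\bar x$, so that $V(0)=\beta$. By \eqref{loop} and \eqref{basic}, $\dot E$ equals $AE+\Delta-BKEL^T$ plus the matrix $(A\bar x+f(\bar x)-\dot{\bar x})\one^T$. The latter is orthogonal to $PE$, because $PE\one=0$. Since $B^TP=K$, the inequality $2\ip{PE}{\Delta}\le\|PE\|^2+\|\Delta\|^2$ and \eqref{g3} with $Z=KE$ give
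\begin{equation}\label{vdot}
\begin{aligned}
\dot V&=2\ip{PE}{AE}+2\ip{PE}{\Delta}-2\ip{KE}{KEL^T}\\
&\le2\ip{PE}{AE}+\|PE\|^2+\gamma^2\|E\|^2-2\lmin\|KE\|^2 .
\end{aligned}
\end{equation}
By \eqref{g1}, \eqref{g2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{jbound}
\begin{aligned}
J_{Cu}&=\|R^{1/2}KEL^T\|^2\le\lmax^2\|R^{1/2}KE\|^2,\\
J_{Cx}&=2\ip{Q^{1/2}E}{Q^{1/2}EL^T}\le2\lmax\|Q^{1/2}E\|^2 .
\end{aligned}
\end{equation}
Choose $\alpha>0$ with $\alpha P\le\lmax Q$. Adding \eqref{vdot} and \eqref{jbound} yields
\[
\dot V+J_{Cu}+J_{Cx}\le\ip{E}{(\Xi-\lmax Q)E}\le-\alpha V .
\]
Multiplying by $e^{\alpha t}$ and integrating, one obtains for every $T\ge0$
\begin{equation}\label{final}
e^{\alpha T}V(T)+\int_0^Te^{\alpha t}(J_{Cu}+J_{Cx})\,dt\le\beta .
\end{equation}
Both terms on the left are nonnegative. The first shows that $E\to0$ exponentially, and the second that $J_C\le\beta$.
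\end{proof}

\begin{rmk}
Only \eqref{loop}--\eqref{g3} enter the proof. In the numbering of \cite{xi}, the decomposition (5)--(12), the detour through pairwise differences (15)--(17), and the conversions between modal and original coordinates (21), (22) and (24) are all dispensed with. The modal state of \cite{xi} can jump at a switch, whereas $E$ does not depend on a choice of eigenvectors and is locally absolutely continuous. Hence the integration leading to \eqref{final} needs no dwell time.
\end{rmk}

\begin{rmk}
If $f\equiv0$, then $\Delta=0$, and the terms $\|PE\|^2+\gamma^2\|E\|^2$ can be omitted from \eqref{vdot}. Theorem~\ref{thm2} then holds with $P^2+\gamma^2I_d$ deleted from $\Xi$, which covers the Riccati condition of \cite[Theorem~3]{xi}.
\end{rmk}

Once \eqref{g1}--\eqref{g3} are available, the proof makes no use of the symmetry of $L$. It therefore applies to \emph{balanced} digraphs, that is, those with $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. As in \cite{osm,li}, their connectivity is measured by the symmetric part of $L$.

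\begin{thm}\label{thm3}
Let every topology be a strongly connected balanced digraph. Suppose that, throughout the switching set, the second smallest eigenvalue of $(L+L^T)/2$ is at least $\lmin>0$ and the largest singular value of $L$ is at most $\lmax$. If $P^T=P>0$ satisfies $\Xi\le0$ with these constants, then all conclusions of Theorem~\ref{thm2} hold.
\end{thm}

\begin{proof}
Relations \eqref{loop} and \eqref{basic} hold for all digraphs, and Section~\ref{sec7} establishes \eqref{g1}--\eqref{g3} under the present hypotheses. The proof of Theorem~\ref{thm2} applies unchanged.
\end{proof}

\section{Numerical examples}\label{sec5}

Both examples can be checked by hand. They use scalar agents with $A=0$, $B=1$, $f(y)=1-\cos y$ and $\gamma=1$.

\begin{ex}\label{ex1}
Take two agents with $w_{12}=w_{21}=1/2$, so that $\lmin=\lmax=1$. For $R=1/2$, $Q=1/3$ and $P=2$,
\[
\Xi=4\left(\tfrac12-2+1\right)+1+1=0 .
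\]
Let $K=2$ and $x_1(0)=-x_2(0)=\pi/2$. Theorem~\ref{thm2} gives $x_i-\bar x\to0$ and $J_C\le\pi^2$. The derivative $\dot{\bar x}=(f(x_1)+f(x_2))/2$ is continuous, nonnegative, and equal to $1$ at $t=0$. Thus $\bar x(t)\ge\bar x(1)>0$ for $t\ge1$. On the other hand, the only solution of $\dot c=f(c)$ with $c(0)=\bar x(0)=0$ is $c\equiv0$. It is therefore not a consensus function.
\end{ex}

\begin{ex}\label{ex2}
Let three agents switch between the strongly connected balanced digraphs with Laplacian matrices
\[
L_1=\frac14\begin{bmatrix}4&-2&-2\\0&3&-3\\-4&-1&5\end{bmatrix},\qquad L_2=L_1^T .
\]
Their eigenvalues are $0$, $3/2$, $3/2$, and $L_1-\frac32I_3$ has rank two. Neither matrix is diagonalizable, so the transformation of \cite{xi} is unavailable. The nonzero eigenvalues of their symmetric part are $(6\pm\sqrt3)/4$, and their nonzero singular values are $(\sqrt{39}\pm\sqrt3)/4$. One may therefore take $\lmin=1$ and $\lmax=2$. The choice $R=1/8$, $Q=1/6$, $P=2$ gives $\Xi=0$ and allows $\alpha=1/6$. With $K=2$ and $X(0)=[1,0,-1]$, Theorem~\ref{thm3} and \eqref{final} give $J_C\le4$ and $\|E(t)\|^2\le2e^{-t/6}$ for every measurable switching signal.
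\end{ex}

\section{Conclusions}\label{sec6}

The Riccati criterion of \cite{xi} follows from a single differential inequality for the deviations from the average state. The topology enters the estimates only through a lower bound on connectivity and an upper bound on the norm of the Laplacian matrix. Under the Riccati condition, the argument also gives exponential convergence without a dwell time, and it extends to strongly connected balanced digraphs.

The condition remains sufficient only, and the minimization of $\beta$ is not treated here. Unbalanced digraphs are not covered, since \eqref{g1} can fail for them. Nor are topologies that are only jointly connected, since \eqref{g3} is needed at almost every time.

\section{Appendix}\label{sec7}

Relations \eqref{g1}--\eqref{g3} are verified here under the graph hypotheses of Theorem~\ref{thm3}. These include the undirected connected case, where $L=L^T\ge0$ and the singular values of $L$ are its eigenvalues. Both sides of each relation are sums over the rows of $Z$, so it suffices to take $Z=v^T$ with $v\in\mathbb{R}^N$.

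Balance gives $\sum_{i,j}w_{ij}v_j^2=\sum_{i,j}w_{ij}v_i^2$. Hence
\[
\sum_{i,j}w_{ij}(v_j-v_i)^2=2\sum_{i,j}w_{ij}v_i(v_i-v_j)=2v^TLv,
\]
which is \eqref{g1}. In particular, $(L+L^T)/2$ is positive semidefinite, and by connectivity its kernel is spanned by $\one$.

The Rayleigh bounds \cite[Section~4.2]{hj} state that a real symmetric matrix $S$ with eigenvalues $\mu_1\le\dots\le\mu_N$ satisfies $v^TSv\le\mu_N\|v\|^2$ for all $v$, and $v^TSv\ge\mu_2\|v\|^2$ for all $v$ orthogonal to an eigenvector for $\mu_1$. The first bound with $S=L^TL$ is \eqref{g2}. The second with $S=(L+L^T)/2$ is \eqref{g3}.

\end{document}
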